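# Stage-wise Random Norming under Arbitrary Adaptive Dose Selection: The Worst-Case Tail up to Absolute Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-stage trial, the score can be normed by the sum of its squared stage-wise increments. The result is Student's statistic with stages as clusters, so it needs no model for the variances and tolerates random stage effects. When the design adapts, however, each variance depends on earlier responses and Student's table no longer applies. For a scalar parameter and conditionally normal, mean-zero errors, we determine the largest tail probability over all adaptive choices of $K$ variances, up to absolute constants. For a threshold $1\le R<K$ on the squared statistic, with $r=R/K$, it is Student's tail multiplied by $\min(K,r^{-2})R^{1-2r+3r^2/2}$ and capped at one. Hence the largest possible inflation has order $K^{3/2}$, and the design-free critical value at a fixed level is $R=2\log K+\log\log K+O(1)$. We also give a fully explicit upper bound, and the exact inflation as the level tends to zero with $K$ fixed.

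## 1 Introduction

Multi-stage designs use interim data to choose the next dose, to revise the next sample size and to decide when to stop [e.g., Proschan and Hunsberger (1995), Lane, Yao and Flournoy (2014)]. The stages are run at different times, so their variances may differ, and the subjects in a stage may share a random disturbance. We ask what inference is possible when neither the adaptation rule nor the variances are modelled.

Following Barndorff-Nielsen and Sørensen (1994), Lin, Flournoy and Rosenberger (2019) compared random norms for nonlinear regression with a fixed pilot and a large second stage. Three of their norms give a standard normal limit. They set aside the fourth, the *stage-wise incremental observed information*, because its limit carries an extra $\chi^2_1$ factor. Later work on adaptive experiments typically relies on stable information [e.g., Shen et al. (2026)] or on variances that can be estimated within large stages [e.g., Zhang, Janson and Murphy (2020), Chen and Andrews (2023), Niu and Ren (2025)]. The variance of a stage effect cannot be estimated within a stage. The fourth norm does not need it.

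The score normed in this way is a monotone function of Student's statistic for the $K$ increments. For independent increments its worst case is well understood. Efron (1969) and Pinelis (1994) treated symmetric increments. Bakirov and Székely (2006) proved that, for normal increments with arbitrary fixed variances, Student's critical values are valid at two-sided levels up to 0.083. The cluster-robust method of Ibragimov and Müller (2010) rests on that theorem.

Less is known when the variances adapt. The classical self-normalized martingale inequalities involve a reference scale [e.g., de la Peña (1999), de la Peña, Klass and Lai (2004)]. Chen, Qian, Rakhlin and Zhivotovskiy (2026) obtained scale-free bounds of order $\log K$ for scalar self-normalized martingales, and showed that such bounds fail in higher dimensions. To our knowledge, it has not been determined how much of Student's tail survives adaptation.

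This paper answers that question for scalar, conditionally normal increments with mean zero. Let $P_K(R)$ be the largest probability, over all adaptive choices of the variances, that the squared normed score is at least $R$. Let $Q_K(R)$ be the same probability under equal variances. We prove that, for all $K\ge2$ and $1\le R<K$, with $r=R/K$,

$$P_K(R)\asymp\min\Big\{1,\ \min(K,r^{-2})\,R^{\,1-2r+3r^2/2}\,Q_K(R)\Big\},$$

where $\asymp$ denotes equality up to absolute constants. Thus adaptation changes neither Student's exponential rate nor its $K-1$ degrees of freedom in the far tail. It costs a polynomial factor whose exponent varies continuously with the threshold.

Section 2 gives the model. Section 3 expresses the normed score as a controlled Markov chain and derives an explicit bound. Section 4 proves the main theorem. Section 5 applies it to critical values, treats symmetric errors, and shows that the analogous statistic for two or more parameters has no useful design-free critical value.

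## 2 The Model

A trial has at most $K\ge2$ stages, and $\mathcal F_k$ denotes the history after stage $k$. The dose $x_k$ and the sample size $n_k$ are $\mathcal F_{k-1}$-measurable, with $n_k=0$ once the trial has stopped. The responses are

$$y_{ki}=\eta(x_k,\theta)+\zeta_k+\epsilon_{ki},\qquad i=1,\dots,n_k, \tag{1}$$

where $\theta$ is a scalar and $\dot\eta=\partial\eta/\partial\theta$ exists. Given $\mathcal F_{k-1}$, the stage effect $\zeta_k$ and the errors $\epsilon_{ki}$ are jointly normal with mean zero and an arbitrary $\mathcal F_{k-1}$-measurable covariance matrix. The filtration may contain external randomization and unobserved variances, so normal scale mixtures are included.

Write $\bar y_k$ for the stage mean. The stage-wise score increments and the squared normed score are

$$D_k=n_k\dot\eta(x_k,\theta)[\bar y_k-\eta(x_k,\theta)],\qquad S_k=\sum_{i\le k}D_i,\qquad J_k=\sum_{i\le k}D_i^2,\qquad \rho_k=\frac{S_k^2}{J_k},$$

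with $D_k=0$ if $n_k=0$, and $0/0=0$. Here $J_K$ is the fourth norm of Lin et al. (2019), apart from a working variance that cancels from $\rho_K$. Student's statistic for $D_1,\dots,D_K$ satisfies $t^2=(K-1)\rho_K/(K-\rho_K)$. At the true $\theta$,

$$D_k\mid\mathcal F_{k-1}\sim N(0,\sigma_k^2),\qquad \sigma_k\ge0\ \text{ is }\mathcal F_{k-1}\text{-measurable}. \tag{2}$$

Property (2) is preserved if the increments are multiplied by predictable weights. Define

$$P_K(R)=\sup P(\rho_K\ge R),$$

the supremum being over all adapted sequences satisfying (2). The set $\{\theta:\rho_K(\theta)<R\}$ then has coverage at least $1-P_K(R)$ for every design and all sample sizes.

The rules used for our lower bounds can be carried out by dose selection and stopping alone. With independent $N(0,\sigma^2)$ errors and no stage effects, $\sigma_k=\sigma\sqrt{n_k}\,|\dot\eta(x_k,\theta)|$. Suppose that $|\dot\eta(\cdot,\theta)|$ takes all sufficiently small positive values, as it does for $\eta=e^{-\theta x}$ on $(0,b]$. Multiplying all scales by a small constant leaves $\rho_K$ unchanged. It also makes them attainable with equal stage sizes, outside an event of arbitrarily small probability.

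Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $r=R/K$. If the $\sigma_k$ equal a positive constant, then $\rho_K/K$ is Beta$(\frac12,\frac{K-1}2)$. So Student's tail satisfies

$$Q_K(R)\asymp\sqrt K\int_r^1x^{-1/2}(1-x)^{(K-3)/2}dx\asymp R^{-1/2}(1-r)^{(K-1)/2},\qquad 1\le R<K. \tag{3}$$

For the upper estimate, use $x\ge r$. For the lower one, integrate over $[r,r+(1-r)/K]\subset[r,2r]$.

## 3 The Normed Score as a Controlled Markov Chain

### 3.1 One Stage of Adaptation

Suppose $\rho=\rho_k>0$, and put $X=S_kD_{k+1}/J_k$. Given $\mathcal F_k$, $X$ is $N(0,s^2)$, and choosing $\sigma_{k+1}$ is the same as choosing $s\ge0$. Since $S_{k+1}=S_k(1+X/\rho)$ and $J_{k+1}=J_k(1+X^2/\rho)$, the next value is

$$\rho_+=\frac{(\rho+X)^2}{\rho+X^2}=\rho+1-a,\qquad a=\frac{(1-X)^2}{1+X^2/\rho}. \tag{4}$$

We call $a$ the *loss* of the stage. If $\rho_k=0$, then $\rho_{k+1}\le1$. So $\rho_{k+1}\le\rho_k+1$ always, and $A_k=k-\rho_k$ is nondecreasing. Statements about one stage are conditional on the past.

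**Lemma 3.1.** Let $X\sim N(0,s^2)$ and $\beta\ge1$. Put

$$\mu=\frac{\beta s^2}{1+\beta s^2},\qquad q=\beta(1-\mu),\qquad \ell(q)=(qe^{1-q})^{1/2}\le1 .$$

For every polynomial $H$,

$$E\big[\sqrt{\beta e}\;e^{-\beta(1-X)^2/2}H(X)\big]=\ell(q)\,\tilde E H(X), \tag{5}$$

where $X\sim N(\mu,\mu/\beta)$ under $\tilde E$.

*Proof.* Complete the square in the normal integral. ∎

The case $H=1$ gives the e-variable for the Gaussian scale family in Grünwald et al. (2024).

**Lemma 3.2.** Let $\varepsilon>0$.

1. If $\rho\ge1$, then $P(a\le\varepsilon)\le C\sqrt\varepsilon$ for every $s$.
2. If $\rho>0$, $s=1$ and $\varepsilon\le1$, then $P(a\le\varepsilon)\ge c\sqrt\varepsilon$.
3. Under (2), $P(A_k\le\varepsilon)\le(C\varepsilon)^{(k-1)/2}$ for every $k\ge1$.

*Proof.* Let $\phi$ be the standard normal density. Every centred normal density is at most $\phi(1)/|x|$ at $x$.

For part 1 we may take $\varepsilon<1/5$. Then $(1-X)^2/(1+X^2)\le a\le\varepsilon$ forces $1/2<X<2$ and $|1-X|\le\sqrt{5\varepsilon}$, and the density bound applies. Part 2 follows from $a\le(1-X)^2$.

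For part 3 we may take $\varepsilon<1$. On $\{A_k\le\varepsilon\}$ we have $\rho_i\ge1$ for $1\le i\le k$, and the losses of stages $2,\dots,k$ are all at most $\varepsilon$. Apply part 1 to each of these stages. ∎

### 3.2 An Explicit Bound

Define the increasing function

$$f(x)=\int_0^\infty[\cosh(\lambda\sqrt x)-1]e^{-\lambda^2/2}\frac{d\lambda}\lambda=\sum_{n\ge1}\frac{2^{n-1}(n-1)!}{(2n)!}x^n .$$

Then $f(1)<0.6$, and $f(x)\sim\sqrt{\pi/(2x)}\,e^{x/2}$ as $x\to\infty$. The next proof uses the method of mixtures [de la Peña et al. (2004)] with the improper weight $d\lambda/\lambda$, which Koolen and van Erven (2015) used in online learning.

**Theorem 3.3.** Let $\beta\ge1$ and $m=e^{(\beta-1)/2}/\sqrt\beta$. Under (2), for every $R>0$,

$$P(\rho_K\ge R)\le(1+m+\dots+m^{K-1})\frac{f(\beta)}{f(\beta R)} .$$

For $\beta=1$ the bound is $Kf(1)/f(R)$, and it requires only that each $D_k$ be symmetric about zero given $\mathcal F_{k-1}$.

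*Proof.* A change of variable gives

$$f(\beta\rho_k)=\int_0^\infty[\cosh(\beta\lambda S_k)-1]e^{-\beta\lambda^2J_k/2}\frac{d\lambda}\lambda .$$

Write $D=D_{k+1}$. Averaging over the sign of $D$ replaces $\cosh(\beta\lambda S_{k+1})-1$ by

$$[\cosh(\beta\lambda S_k)-1]\cosh(\beta\lambda D)+[\cosh(\beta\lambda D)-1].$$

The second term contributes $f(\beta D^2/J_{k+1})\le f(\beta)$. For the first, (5) with $X=\lambda D$ gives

$$E[\cosh(\beta\lambda D)e^{-\beta\lambda^2D^2/2}\mid\mathcal F_k]\le m.$$

When $\beta=1$, this follows instead from $\cosh x\le e^{x^2/2}$. Hence $Ef(\beta\rho_{k+1})\le mEf(\beta\rho_k)+f(\beta)$. Iterate from $\rho_0=0$ and apply Markov's inequality. ∎

## 4 The Worst-Case Tail

### 4.1 An Approximate Value Function

Fix $R$. A *state* $(j,\rho)$ consists of the number $j$ of stages left and the current value $\rho<R$. The average gain per stage needed to reach $R$ is $u=(R-\rho)/j$. Put

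$$\gamma(u)=u-\tfrac12u^2,\qquad \delta(u)=\tfrac12-u+u^2,\qquad \kappa(u)=\tfrac12+\delta(u)-\gamma(u)=1-2u+\tfrac32u^2,$$

and

$$V(j,\rho)=(1-u)^{j/2}\,j^{-\gamma(u)}\,(R/\rho)^{\delta(u)} \tag{6}$$

if $u<1$ and $\rho\ge1$. Otherwise put $V=0$.

The first factor in (6) is Student's exponential rate. The second is the cost of landing close to the threshold, which steering can reduce. A related effect for controlled random walks was found by Gurel-Gurevich, Peres and Zeitouni (2014). The third factor is the accumulated gain from the denominator of $a$ in (4).

For a large integer $L$, let

$$\mathcal O=\{(j,\rho):\ j>L,\ \rho\ge L,\ 1<R-\rho<j\},\qquad \omega_j=\frac{\log j}{j}.$$

We use three correction factors,

$$g_1(\rho)=\exp(\rho^{-1/2}),\qquad g_2(\rho)=\rho^{-1/2},\qquad g_3(\rho)=\exp(-\rho^{-1/2}).$$

For each of them, $G=\log g$ satisfies $|G'|\le1/\rho$ and $|G''|\le1/\rho^2$ on $[1,\infty)$. Write $V_g=Vg$, taken to be zero where $V$ is zero, and

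$$\Pi_g=V_g(j-1,\rho_+)/V_g(j,\rho).$$

**Lemma 4.1.** Let $L$ be sufficiently large, $(j,\rho)\in\mathcal O$ and $s\ge0$. Define $\mu$ and $q$ as in Lemma 3.1 with $\beta=1/(1-u)$. For $g\in\{g_1,g_2,g_3\}$,

$$E\Pi_g=\ell(q)\Big\{1+\mu(1+u-\mu)G'(\rho)+O\Big(|q-1|(1+q)\big(\omega_j+\tfrac\mu\rho\big)\Big)\Big\}+O\Big(\omega_j^2+\frac\mu{\rho^2}\Big). \tag{7}$$

The implied constants are absolute and do not depend on $L$.

*Proof.* **Step 1: an exact formula.** Put $w=\beta a$ and $W=\beta(1-X)^2\ge w$. The next value of $u$ is

$$u_+=u+\frac{w-1}{\beta(j-1)},$$

and it is positive because $R-\rho>1$. We have $\Pi_g=0$ unless $w<j$ and $\rho_+\ge1$. In that case

$$\Pi_g=\sqrt{\beta e}\;e^{-w/2}\,\Psi\,e^{E_1+E_2},$$

where

$$\begin{aligned}
\Psi&=e^{(w-1)/2}\Big(1-\frac{w-1}{j-1}\Big)^{(j-1)/2}\le1,\\
E_1&=\gamma(u)\log j-\gamma(u_+)\log(j-1)+[\delta(u_+)-\delta(u)]\log(R/\rho),\\
E_2&=-\delta(u_+)\log(\rho_+/\rho)+G(\rho_+)-G(\rho).
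\end{aligned}$$

Since $1\le R/\rho\le j$, we have $|E_1|\le C\omega_j(1+w)\le(1+w)/12$ for large $L$. Since $(1+w)^{-1}\le\rho_+/\rho\le2$, we have $e^{E_2}\le C(1+w)^{3/2}$. Therefore

$$0\le\Pi_g\le C\sqrt\beta\,e^{-w/3}. \tag{8}$$

**Step 2: a pointwise expansion.** Let $\Lambda=[\delta'(u)\log(R/\rho)-\gamma'(u)\log j]/\beta$, so that $\Lambda=O(\log j)$. Define

$$H_1=\frac{\gamma(u)-(W-1)^2/4+\Lambda(W-1)}j,\qquad H_2=\frac{WX^2}{2\rho}+\Big(G'(\rho)-\frac{\delta(u)}\rho\Big)(2X-X^2),$$

and $\Pi^*=\sqrt{\beta e}\,e^{-W/2}(1+H_1+H_2)$. Because $|X|\le1+\sqrt W$, the bound in (8) also holds for $|\Pi^*|$.

Put $\xi=\min(|X|,1)$ and $h=\omega_j+\xi/\rho$. We claim that

$$|\Pi_g-\Pi^*|\le Ch^2\sqrt\beta\,e^{-w/4}. \tag{9}$$

Let $c_0$ be a small absolute constant. If $h(1+w)^2>c_0$, multiply the bound in (8) by $h^2(1+w)^4/c_0^2>1$ to obtain (9).

Now suppose $h(1+w)^2\le c_0$. Then $X^2\le\rho$, since otherwise $w\ge a\ge\rho/8$ and $h(1+w)^2\ge\rho/64$. Hence $W\le2w$ and $|X|\le2\xi\sqrt{1+w}$. We use the identities

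$$W-w=\frac{WX^2}{\rho+X^2},\qquad \rho_+-\rho=2X-X^2+\frac{X^2(1-X)^2}{\rho+X^2}. \tag{10}$$

The quantities $W-w$, $(\rho_+-\rho)/\rho$ and $(w-1)^2/j$ are all $O(h(1+w)^2)$. In particular $w<j$ and $\rho_+\ge1$. Taylor's formula gives the following four approximations, each with error $O(h^2(1+w)^4)$:

$$\begin{aligned}
e^{(W-w)/2}&\approx1+\frac{WX^2}{2\rho},&\qquad \Psi&\approx1-\frac{(W-1)^2}{4j},\\
e^{E_1}&\approx1+\frac{\gamma(u)+\Lambda(W-1)}j,&\qquad e^{E_2}&\approx1+\Big(G'(\rho)-\frac{\delta(u)}\rho\Big)(2X-X^2).
\end{aligned}$$

Each first-order term is $O(h(1+w)^2)$. Multiplying the four approximations proves (9).

**Step 3: the expected error.** By Lemma 3.2(1),

$$E[\sqrt\beta\,e^{-w/4}]=\sqrt\beta\int_0^\infty P(a\le4x/\beta)e^{-x}dx\le C .$$

Also $E[\xi^2\sqrt\beta\,e^{-w/4}]\le C\mu$. Indeed, if $\beta s^2\ge1$, then $\mu\ge1/2$ and the previous bound applies. Otherwise the expectation is at most $\sqrt\beta s^2\le2\mu$. So (9) gives

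$$E|\Pi_g-\Pi^*|\le C(\omega_j^2+\mu/\rho^2).$$

**Step 4: the main term.** By (5), $E\Pi^*=\ell(q)(1+\tilde EH_1+\tilde EH_2)$. The required normal moments are

$$\begin{aligned}
\tilde EW&=1+(q-1)(1-\mu),&\qquad \widetilde{\operatorname{Var}}\,W&=2\mu^2+4q\mu(1-\mu),\\
\tilde E(2X-X^2)&=\mu(1+u-\mu),&\qquad \tilde E(WX^2)&=\mu(1-2\mu)^2+\frac{\mu^2[2+(q-1)^2]}\beta .
\end{aligned}$$

Substitution gives

$$j\tilde EH_1=\gamma(u)-\gamma(\mu)+(q-1)(1-\mu)\Big[\Lambda-\mu-\frac{(q-1)(1-\mu)}4\Big],$$

$$\tilde EH_2=\mu(1+u-\mu)G'(\rho)+\frac\mu\rho\Big[\delta(\mu)-\delta(u)-(u-\mu)\{\mu+\delta(u)\}+\frac{\mu(q-1)^2}{2\beta}\Big].$$

Finally, $u-\mu=(q-1)/\beta$, so $|u-\mu|\le|q-1|$. This proves (7). ∎

The exponents $\gamma$ and $\delta$ are the ones for which the terms of order $1/j$ and $1/\rho$, apart from the correction $G'$, vanish at $q=1$.

**Lemma 4.2.** If $L$ is sufficiently large, the following hold on $\mathcal O$, with $C$ independent of $L$.

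1. $E\Pi_{g_1}\le1+C\omega_j^2$ and $E\Pi_{g_2}\le1+C\omega_j^2$ for every $s$.
2. Let $s_*$ be the value of $s$ for which $q=1-\rho^{-2}$. Then $\rho^{-2}\le s_*^2\le2$, and with this choice $E\Pi_{g_3}\ge1-C\omega_j^2$ and $E\rho_+^3\le\rho^3-1$.

*Proof.* In part 1, $G'\le-\rho^{-3/2}/2$ for both functions.

Suppose $|q-1|\le1/2$. Then $1/2\le\ell(q)\le1-c(q-1)^2$ and $1+u-\mu\ge1/2$. Moreover,

$$C|q-1|(\omega_j+\mu/\rho)\le c(q-1)^2+C'(\omega_j^2+\mu/\rho^2).$$

So (7) is at most $1+C\omega_j^2+C\mu\rho^{-2}-\mu\rho^{-3/2}/8$. The last two terms have a nonpositive sum when $L$ is large.

Suppose $|q-1|>1/2$. Then $\ell(q)\le0.96$, and $\ell(q)|q-1|(1+q)$ is bounded. So (7) is at most $0.96+C(\omega_j+1/\rho)\le1$.

In part 2, $\mu=u+(1-u)\rho^{-2}\ge\rho^{-2}$ and $s_*^2=\mu/q$, which gives the range of $s_*$. We have $\ell(q)\ge1-C\rho^{-4}$, $\rho^{-2}\omega_j\le\omega_j^2+\rho^{-4}$ and $\rho^{-4}\le\mu\rho^{-2}$. So (7) is at least

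$$1-C\omega_j^2-C\mu\rho^{-2}+\mu\rho^{-3/2}/8\ge1-C\omega_j^2 .$$

For the last assertion, put $\Delta=\rho_+-\rho$. By (10), $E\Delta\le-s_*^2+7s_*^2/\rho$. By (4), $|\Delta|\le2|X|+X^2$, so $E\Delta^2$ and $E|\Delta|^3$ are at most $Cs_*^2$. Hence

$$E\rho_+^3-\rho^3\le(-3\rho^2+C\rho)s_*^2\le-1 .\qquad ∎$$

Fix an $L$ for which Lemma 4.2 holds and both products $\prod_{j>L}(1\pm C\omega_j^2)$ lie in $[1/2,2]$. From now on $L$ and $M=800L$ are absolute constants.

**Lemma 4.3.** Suppose the current state is $(j,\rho)$, with $j\ge1$ and $L\le\rho<R$.

1. Under any continuation, the probability of staying in $[L,\infty)$ and ending with $\rho_K\ge R$ is at most $CV(j,\rho)$.
2. If $(j,\rho)\in\mathcal O$ and $\rho\ge M/2$, there is a rule that ends at a value of at least $R$ with probability at least $cV(j,\rho)$. It uses at most $j$ stages, and at most $\rho^3+L$ on average.

*Proof.* For part 1, first take a state outside $\mathcal O$. There are three cases.

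- If $u\ge1$, the probability is zero by Lemma 3.2(1).
- If $u<1$ and $j\le L$, every remaining loss must be at most $j(1-u)$. Lemma 3.2(1) bounds the probability by $C(1-u)^{j/2}\le CV$.
- If $j>L$ and $R-\rho\le1$, then $u\le1/j$, so $V\ge c$.

Now start in $\mathcal O$, and let $\tau$ be the number of stages until the state leaves $\mathcal O$. Write $\rho^\tau$ and $V^\tau$ for the values at that time. Note that $\rho^\tau<R$, because a stage gains at most one. By Lemma 4.2(1),

$$V_{g_1}(j,\rho)\prod_{i=L+1}^j(1+C\omega_i^2),$$

evaluated along the path, is a supermartingale up to $\tau$. Since $1\le g_1\le e$, optional stopping gives $EV^\tau\le2eV(j,\rho)$. Paths with $\rho^\tau<L$ do not count, and the three cases above apply to the others. This proves part 1.

For part 2, use $s=s_*$ until $\tau$. Lemma 4.2(2) gives $E\tau\le\rho^3$. Optional stopping with $g_3$ and with $g_2$ gives, respectively,

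$$EV^\tau\ge\frac{V(j,\rho)}{2e},\qquad E[V^\tau;\rho^\tau<L]\le2\sqrt{L/\rho}\;V(j,\rho)\le\frac{V(j,\rho)}{10}.$$

Hence $E[V^\tau;\rho^\tau\ge L]\ge cV(j,\rho)$.

At least $L$ stages remain at time $\tau$. Run $L$ stages with $s=1$. If $\rho^\tau\ge L$ and $V^\tau>0$, then either exactly $L$ stages remain or $R-\rho^\tau\le1$. In both cases $\varepsilon=1-(R-\rho^\tau)/L$ is positive and $V^\tau\le C\varepsilon^{L/2}$. By Lemma 3.2(2), all $L$ losses are at most $\varepsilon$ with probability at least $c\varepsilon^{L/2}$. On that event the final value is at least $R$. ∎

### 4.2 The Main Theorem

**Theorem 4.4.** Let $P_K(R)$ be the supremum of $P(\rho_K\ge R)$ over all scalar sequences satisfying (2). For all $K\ge2$ and $1\le R<K$, with $r=R/K$ and $\kappa(r)=1-2r+\frac32r^2$,

$$P_K(R)\asymp\min\big\{1,\ \min(K,r^{-2})\,R^{\kappa(r)}\,Q_K(R)\big\}.$$

*Proof.* Put

$$N=\min(K,r^{-2}),\qquad B_0=R^{\kappa(r)-1/2}(1-r)^{(K-1)/2},\qquad B=NB_0 .$$

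By (3), we must show that $P_K(R)\asymp\min(1,B)$. Fix an integer $R_0\ge2(M+2)$ such that $(\log R)/R\le1/32$ for $R\ge R_0$. Every rule constructed below starts with $\sigma_1=1$, so that $\rho_1=1$.

**Bounded thresholds.** Suppose $R<R_0$.

If $K>2R_0$, then $B\ge c$. With $s=1$, the next $2R_0$ losses are all at most $1/2$ with probability at least $c$. Stopping after these stages shows that $P_K(R)\ge c$.

If $K\le2R_0$, then $B\asymp(1-r)^{(K-1)/2}$. The event in question is $\{A_K\le K(1-r)\}$. Lemma 3.2(3) gives the upper bound, and Lemma 3.2(2) with $\varepsilon=1-r$ gives the lower bound.

From now on $R\ge R_0$. Since $j=(R-\rho)/u$ and $e^{-1/e}\le u^{\gamma(u)}\le1$,

$$V(j,\rho)\asymp R^{\kappa(u)-1/2}(1-u)^{j/2}\qquad\text{if }L\le\rho\le M+2\text{ and }u<1. \tag{11}$$

After $k$ stages we have $j=K-k$ and

$$u-r=(rk-\rho_k)/j. \tag{12}$$

Also $|\kappa'|\le2$ and $\kappa\le1$ on $[0,1]$.

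**Upper bound.** On $\{\rho_K\ge R\}$, let $k-1$ be the last time at which the value is below $L$. Then $k<K$ and $L\le\rho_k<L+1$. Applying Lemma 4.3(1) at each fixed $k$ gives

$$P(\rho_K\ge R)\le C\sum_{k=1}^{K-1}E[V(K-k,\rho_k);\ L\le\rho_k<L+1]. \tag{13}$$

Only states with $u<1$ contribute. Now let $\beta=1/(1-r)$ and $m=e^{(\beta-1)/2}/\sqrt\beta$. Then

$$\log m=\tfrac12\sum_{n\ge2}(1-1/n)r^n\ge r^2/4 .$$

The inequality $x\le e^{\beta x-1}/\beta$ and the identity $j(1-u)=K/\beta-A_k$ give

$$(1-u)^{j/2}\le(1-r)^{K/2}Y_k,\qquad Y_k=(\beta e)^{k/2}e^{-\beta A_k/2}=m^{-k}e^{\beta\rho_k/2}.$$

Next, $\kappa(u)-\kappa(r)\le4(rk+L+1)/K$. For $k\le K/2$ this follows from (12). For $k>K/2$ it follows from $1-\kappa(r)\le2r$. Since $r/K=r^2/R$, the choice of $R_0$ gives

$$R^{\kappa(u)-\kappa(r)}\le Ce^{r^2k/8}.$$

So (11) and (13) yield

$$P(\rho_K\ge R)\le CB_0\,\beta^{-1/2}\sum_{k=1}^{K-1}e^{r^2k/8}E[Y_k;\rho_k<L+1].$$

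If $r\le1/2$, the $k$th term is at most $e^{L+1}e^{-r^2k/8}$, so the sum is at most $CN$.

If $r>1/2$, then $\log m\ge\beta/14$. For $k\ge28(L+1)$, the $k$th term is at most $m^{-k/2}e^{\beta(L+1)/2}\le m^{-k/4}$, and these terms have a bounded sum. For each smaller $k$, Lemma 3.2(3) gives $Ee^{-\beta A_k/2}\le C\beta^{-(k-1)/2}$, so the term is at most $C\sqrt\beta$.

In both cases $P_K(R)\le CB$.

**Lower bound for $r>1/4$.** Here $N\le16$. After stage 1, run $M$ stages with $s=1$. With probability at least $c(1-r)^{M/2}$, all their losses are at most $(1-r)/2$. On this event, at $k=M+1$,

$$\max(rk,M/2)\le\rho_k\le M+1 .$$

By (12), $0\le r-u\le C/K$, and the state lies in $\mathcal O$. Follow the rule of Lemma 4.3(2) and then stop. By (11), it succeeds with probability at least $cR^{\kappa(r)-1/2}(1-r)^{(K-M-1)/2}$. Multiplying the two probabilities gives $P_K(R)\ge cB$.

**Lower bound for $r\le1/4$.** Here $N\ge16$ and $K\ge8(M+2)$. After stage 1 we make repeated attempts, each with three parts.

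1. Run one stage with $s=20(\rho+1)$. By (4), the new value lies in $[1/2,2]$ with probability at least $1/2$.
2. Run $M$ stages with $s=1$.
3. If the value now lies in $[M/2,M+2]$, follow the rule of Lemma 4.3(2). Otherwise end the attempt.

Stop if an attempt ends at a value of at least $R$. If it does not, begin another attempt, provided that at most $N/4$ stages have been used.

By Lemma 3.2(2), the condition in part 3 holds with conditional probability at least $c$. At that moment $K-j\le N/4+M+1\le K/2$. So $u<R/j\le1/2$, and the state lies in $\mathcal O$.

On $[K/2,K]$, the derivative of $x\mapsto\frac x2\log(1-R/x)$ is at most $4r^2$. Since $r^2N\le1$,

$$(1-u)^{j/2}\ge(1-R/j)^{j/2}\ge c(1-r)^{K/2}.$$

Since $rN\le\sqrt K$, (12) gives $|u-r|\le C/\sqrt K$, and so $R^{\kappa(u)}\asymp R^{\kappa(r)}$. By (11) and Lemma 4.3(2), each attempt succeeds with conditional probability at least $cB_0$. Its conditional expected length is at most $C$.

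Let $\nu$ be the number of attempts and $p$ the overall probability of success. At most one attempt succeeds, so $p\ge cB_0E\nu$. If all attempts fail, their total length exceeds $N/4-1\ge N/8$, so $CE\nu\ge(1-p)N/8$. Thus $p\ge cB(1-p)$, and

$$P_K(R)\ge\frac{cB}{1+cB}. \tag{14}$$

This completes the proof. ∎

## 5 Critical Values and Examples

### 5.1 Many Stages

Table 1 lists the ranges that Theorem 4.4 distinguishes for large $K$. In the last range the exponent falls from $1$ to $1/3$ at $r=2/3$, and then rises to $1/2$.

**Table 1.** Worst-case inflation of Student's tail under (2).

| Threshold | Order of $P_K(R)/Q_K(R)$ |
|---|---|
| $2\log K+\log\log K\le R\le\sqrt K$ | $KR$ |
| $\sqrt K\le R\le K/\log K$ | $K^2/R$ |
| $R=rK$, with $0<r<1$ fixed | $K^{1-2r+3r^2/2}$ |

**Corollary 5.1.**

1. $\sup_{0<R<K}P_K(R)/Q_K(R)\asymp K^{3/2}$.
2. For fixed $\alpha\in(0,1)$, as $K\to\infty$,
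$$\inf\{R:P_K(R)\le\alpha\}=2\log K+\log\log K+O(1).$$
3. For $1\le R\le\sqrt K$, the supremum of $P(\rho_K\ge R)$ over all conditionally symmetric scalar increments has the same order as $P_K(R)$, namely $\min(1,K\sqrt R\,e^{-R/2})$.

*Proof.* For $1\le R\le\sqrt K$ we have $N=K$, $R^{\kappa(r)}\asymp R$ and $B\asymp K\sqrt R\,e^{-R/2}$. Part 3 therefore follows from Theorem 4.4 and Theorem 3.3 with $\beta=1$.

For part 1, $NR^{\kappa(r)}\le\min(KR,K^2/R)\le K^{3/2}$ when $R\ge1$. This order is attained at $R=\sqrt K$, where $B$ is bounded. For $R<1$, (3) gives $Q_K(R)\ge Q_K(1)\ge c$.

For part 2, take $R=2\log K+\log\log K+x$ with $x$ fixed. For large $K$ we have $B\asymp e^{-x/2}$. The bound $P_K(R)\le CB$ is below $\alpha$ when $x$ is large. The bound (14) exceeds $\alpha$ when $-x$ is large. ∎

By part 2, the worst-case size of the ordinary $t$-test tends to one at every fixed nominal level. By part 1, the logarithms of the design-free $p$-value $P_K(\rho_K)$ and of Student's $p$-value differ by only $O(\log K)$. So the two tests have the same Bahadur slope.

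Numerical critical values are available from Theorem 3.3. For example, take $K=10$, $R=7$ and $\beta=3$. The geometric sum is about $157.4$, while $f(3)\approx2.68$ and $f(21)\approx1.05\times10^4$. The bound is about $0.040$. So rejecting when $|t|\ge\sqrt{21}\approx4.58$ has size below $0.05$ for every design with at most ten stages under model (1).

### 5.2 Few Stages

For fixed $K$, the inflation in the far tail can be found exactly. The proof uses the density bound that underlies confidence intervals from a single normal observation [Blachman and Machol (1987)].

**Theorem 5.2.** For fixed $K\ge2$,

$$\lim_{R\uparrow K}\frac{P_K(R)}{Q_K(R)}=c_K:=\frac{\sqrt{2\pi e}}{\Gamma(K/2)}\Big(\frac K{2e}\Big)^{K/2}.$$

The rule $\sigma_1=1$, $\sigma_2=\dots=\sigma_K=|D_1|$ attains this limit.

*Proof.* For $R>K-1$, the event $\{\rho_K\ge R\}$ requires all $D_k$ to be nonzero. It is the event that $(D_2/D_1,\dots,D_K/D_1)$ lies in a certain set $\mathcal E_R$, which has positive volume $|\mathcal E_R|$ and shrinks to $(1,\dots,1)$ as $R\uparrow K$.

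Given $\mathcal F_{k-1}$, the ratio $D_k/D_1$ is centred normal. Conditioning backwards from stage $K$ gives, for every rule,

$$P(\rho_K\ge R)\le\int_{\mathcal E_R}\prod_{k=2}^K\frac{\phi(1)}{|v_k|}\,dv=\phi(1)^{K-1}|\mathcal E_R|(1+o(1)).$$

Under the stated rule the ratios are independent standard normal variables, so this bound is asymptotically attained. Under equal variances their joint density is continuous, and at $(1,\dots,1)$ it equals

$$\int|x|^{K-1}\phi(x)^Kdx=\Gamma(K/2)(\pi K)^{-K/2}.$$

Dividing $\phi(1)^{K-1}$ by this value gives $c_K$. ∎

Student's tail decays like $|t|^{-(K-1)}$. So, as the level tends to zero, the ratio of the design-free critical value for $|t|$ to Student's tends to $c_K^{1/(K-1)}$. Table 2 gives some values.

**Table 2.** Limiting cost of adaptation as the level tends to zero.

| $K$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Tail ratio $c_K$ | 1.52 | 1.91 | 2.52 | 3.63 |
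| Critical value ratio | 1.52 | 1.38 | 1.26 | 1.15 |

### 5.3 Two or More Parameters

For increments in $\mathbb R^d$, put $J_K=\sum_kD_kD_k^\top$ and $\rho_K=S_K^\top J_K^{-}S_K$, where $J_K^-$ is a generalized inverse. Always $\rho_K\le K$. The following is the counterpart, for this norm, of the dichotomy found by Chen et al. (2026).

**Proposition 5.3.** Let $d\ge2$ and $D_k=\sigma_kZ_kv_k$, where the $Z_k$ are standard normal and independent of the past. Over all predictable scales $\sigma_k$ and unit vectors $v_k$, the supremum of $P(\rho_K\ge R)$ equals one for every $R<K$.

*Proof.* We have

$$k-\rho_k=\min_\lambda\sum_{i\le k}(1-\lambda^\top D_i)^2 .$$

With $\sigma_1=1$, this is zero at $k=1$. Let $\lambda_k$ be the minimizer of least norm. Choose $v_{k+1}\perp\lambda_k$ and $\sigma_{k+1}^2=b\operatorname{tr}J_k$, where $b>0$.

The vector $\lambda_k+v_{k+1}/(\sigma_{k+1}Z_{k+1})$ makes the new term vanish. It raises the sum of the earlier terms by

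$$\frac{v_{k+1}^\top J_kv_{k+1}}{\sigma_{k+1}^2Z_{k+1}^2}\le\frac1{bZ_{k+1}^2}.$$

Hence $K-\rho_K\le b^{-1}\sum_kZ_k^{-2}$. Let $b\to\infty$. ∎

## 6 Discussion

The stage-wise incremental observed information does not give a standard normal limit in the setting of Lin et al. (2019). For a scalar parameter it gives a different guarantee: a finite-sample tail bound that holds for every adaptation rule and every variance pattern in model (1). Theorem 4.4 determines the best such bound up to absolute constants, and so provides an adaptive counterpart of the Bakirov–Székely theorem. Lin et al. also asked about other error distributions. Corollary 5.1(3) shows that, for this norm and $1\le R\le\sqrt K$, conditional symmetry gives the same order as normality.

The constants in Theorem 4.4 have not been evaluated, so numerical work should use Theorem 3.3, which is conservative. Recursion (4) has a one-dimensional state, so sharper critical values could be tabulated by dynamic programming. The lower bounds use rules that can change the scale by large factors, and narrower classes of designs may allow smaller critical values.

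The stage effects must have conditional mean zero, so systematic time trends are not covered. Finally, if one increment dominates, then $\rho_K$ is close to one and the test has little power. This happens with a fixed pilot and a large second stage. In such trials the increments should first be brought to comparable sizes by predictable weights, under which all the upper bounds remain valid.
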